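# A Rank Condition for Exact Distribution Steering of Fully Actuated Stochastic Systems with Unknown Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the terminal distribution of a linear stochastic system can be assigned exactly, with finite expected energy, when the drift contains an additional term $f(Cx)$ that the controller does not know. The noise is additive, Brownian and nondegenerate, and $f$ is any time-invariant Borel function of linear growth. For fully actuated systems with $\operatorname{rank}C\le 1$, we construct one randomized control law that reaches a prescribed nondegenerate Gaussian distribution, and hence a prescribed mean and covariance, for all such $f$. The law uses a single trajectory and needs neither a model of $f$ nor a bound on it. For $\operatorname{rank}C\ge2$, we prove that no distribution can be reached in this sense, whatever the input matrix.

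## 1. Introduction

Covariance control specifies the uncertainty that a system should have and asks for a feedback that produces it. The subject began with the assignment of stationary covariances [1]. It later moved to finite horizons [2], where it meets the Schrödinger bridge problem of steering a whole distribution [3, 4]. Liu and Tsiotras [5] gave necessary and sufficient conditions under which a linear stochastic system can be driven to every positive definite covariance with finite expected energy. Later work treats closed-loop transition matrices [6] and nonlinear systems with distinct input and noise channels [7].

In these works the controller is computed from the model. Covariance steering with an uncertain model has been studied for linear systems with random parameters [8], and by data-driven designs that are exact for noise-free data [9]. Adaptive control provides regret bounds [10] and sharp limits on the nonparametric uncertainty that feedback can stabilize [11]. Exact sampling from unknown coins and Markov chains is also possible [12, 13], but it takes an unbounded number of steps, and its output need not be the state of a noisy plant at a deadline.

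This leaves a basic reachability question. Can one control law reach the target exactly for all models in a nonparametric class? There are two reasons to expect that it cannot. With finite energy, the state moves almost freely just before the deadline, so the unknown drift acts on it until the end. Moreover, the drift cannot be identified in finite time: under nondegenerate noise, two drifts with a bounded difference induce equivalent laws on trajectories, whatever the input.

We show that the answer depends on the number of variables that enter the unknown function.

*Contributions:* We consider systems with nondegenerate additive Brownian noise and an unknown time-invariant term $f(Cx)$ of linear growth. First, for fully actuated systems with $\operatorname{rank}C\le1$, we show that each nondegenerate Gaussian target is reached exactly by one randomized law, with finite expected energy for every $f$ (Theorem 1). Second, for $\operatorname{rank}C\ge2$, we show that under any law of finite expected energy the terminal distribution changes at first order with some smooth, compactly supported $f$ (Theorem 2). Together, these results give a necessary and sufficient condition for fully actuated systems (Theorem 3). We know of no earlier result on exact steering with a nonparametric unknown drift.

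Several ingredients are borrowed. Forcing an event by feedback is Föllmer's construction [3, 14]. White noise indexed by position and local time appears in [15], and Ray–Knight theorems for drifts that depend on local time appear in [16, 17]. Section 3.2 adapts time reversal in perfect sampling [18], the Gaussian shift of the penalty method [19], and slice sampling [20]. Section 3.3 is a regeneration scheme in the spirit of [21], except that the transition kernel is unknown.

Section 2 states the problems. Sections 3 and 4 treat the rank-one and higher-rank cases, and Section 5 gives an example. Three auxiliary lemmas are proved in the Appendix.

## 2. Problem Formulation

Consider the system
$$
dx=\big[A(t)x+B(t)u+f(Cx)\big]dt+D\,dw,\qquad 0\le t\le T, \tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^p$, $w$ is a standard Brownian motion in $\mathbb R^n$, and $\mathbb E|x(0)|^2<\infty$. The continuous matrices $A(t),B(t)$, the matrix $C\in\mathbb R^{q\times n}$ and the invertible matrix $D$ are known. The unknown $f$ belongs to the class $\mathcal V$ of Borel maps $\mathbb R^q\to\mathbb R^n$ with
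$$
M_f\triangleq\sup_z\frac{|f(z)|}{1+|z|}<\infty .
$$

A *control law* is a progressively measurable function of the state path and of a random seed $\xi$, which is independent of $x(0)$ and $w$. A *solution* of the closed loop is a weak solution whose energy $\int_0^T|u|^2dt$ is almost surely finite. By Girsanov's theorem [22, Ch. 7], a solution is unique in law. Given $(\xi,x(0))$, its law is absolutely continuous with respect to that of $x(0)+Dw$. Local times and stochastic integrals along the state path can therefore be defined once, under Wiener measure, and used by the controller for every $f$.

A distribution $\mu$ is *universally reachable* if there is one control law such that, for every $f\in\mathcal V$, the closed loop has a solution with finite expected energy and $x(T)\sim\mu$.

**Problem 1.** Determine when every Gaussian distribution $\mathcal N(m,\Sigma)$ with $\Sigma\succ0$ is universally reachable.

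**Problem 2.** Determine when at least one distribution is universally reachable.

We solve both problems when $\operatorname{rank}B(t)=n$ for all $t$.

Let $k=\operatorname{rank}C$. Choose an orthogonal $\Theta$ such that the row space of $CD\Theta^{\mathsf T}$ is spanned by the first $k$ coordinate vectors. Replacing $x$ by $\Theta D^{-1}x$, $u$ by $\Theta D^{-1}(Ax+Bu)$ and $w$ by $\Theta w$ gives the normal form
$$
dx=\big[f(x_1,\dots,x_k)+u\big]dt+dw, \tag{2}
$$
where $f$ again ranges over all Borel maps of linear growth. In either form, Gronwall's inequality gives
$$
\mathbb E\sup_t|x(t)|^2\le K\Big(1+\mathbb E|x(0)|^2+\mathbb E\int_0^T|u|^2dt\Big). \tag{3}
$$
Thus a law of finite expected energy for (1) yields one for (2). The converse holds when $\operatorname{rank}B(t)\equiv n$.

Throughout, $K$ is a constant that may change from line to line. Outside Section 4, it depends only on the known data, the target, and an upper bound for $M_f$. The control law never uses $K$. We write $W_z$ for Wiener measure started at $z$, and $\operatorname{osc}_I$ for the oscillation of a path on an interval $I$. The local time $L_t^z$ of a scalar path $y$ is its jointly continuous occupation density. It satisfies [23, Ch. VI]
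$$
\int_0^t\Phi\big(y(s),L_s^{y(s)}\big)\,ds=\int_{\mathbb R}\int_0^{L_t^z}\Phi(z,\lambda)\,d\lambda\,dz \tag{4}
$$
for Borel $\Phi\ge0$.

## 3. Rank-One Case

**Theorem 1.** *Let $\operatorname{rank}C\le1$ and $\operatorname{rank}B(t)=n$ for all $t$. Let $\mu=\nu*\mathcal N(0,\varepsilon I_n)$, where $\varepsilon>0$ and $\nu$ is a distribution with a finite second moment. Then $\mu$ is universally reachable. The control law does not depend on the distribution of $x(0)$, and its expected energy is at most $K(1+\mathbb E|x(0)|^2)$.*

This class of targets contains all nondegenerate Gaussians and is preserved by invertible linear maps. It therefore suffices to treat (2) with $k=1$, which includes the case $k=0$.

Until Section 3.6, we take $T=5$ and a deterministic initial state. We first steer $y=x_1$ to the uniform distribution on $[0,1]$. Dropping subscripts,
$$
dy=\big[f(y)+u\big]dt+dw. \tag{5}
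$$
A solution of (5) with $u=0$ is called a *free motion*. The control has four phases.

1. On $[0,1]$, it estimates $F(z)\triangleq\int_0^zf$ with an exactly Gaussian error.
2. On $[1,3]$, it records a free motion that starts from a uniform point.
3. On $[3,4]$, it makes the state independent of everything recorded.
4. On $[4,5]$, it follows the recording backward and lets a fresh free motion replace its ending.

### 3.1 Estimating the Drift

On $[0,1]$, apply the law of Lemma 2 in the Appendix that forces $L_1^z\ge c$ for all $z\in[-1,2]$. Here $c>0$ is an absolute constant. For $g\in L^2[-1,2]$, extended by zero, compute
$$
\hat f(g)\triangleq\frac1c\int_0^1g(y(t))\,\mathbf 1\{L_t^{y(t)}<c\}\,(dy-u\,dt). \tag{6}
$$
By (4), $\hat f(g)=\int gf\,dz+\eta(g)$, where $\eta(g)$ is the terminal value of a continuous martingale whose total quadratic variation is the deterministic number $\|g\|_2^2/c$. Hence $\eta(g)\sim\mathcal N(0,\|g\|_2^2/c)$, independently of the seed. Since $\eta$ is linear in $g$, it is a white noise. In particular, after taking the continuous version,
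$$
\hat F(z)\triangleq\hat f(\mathbf 1_{[0,z]})=F(z)+\beta(z),\qquad 0\le z\le1,
$$
where $\beta$ is a Brownian motion with covariance $\min(z,z')/c$.

### 3.2 Recording a Reference Path

Draw $Y$ uniformly from $(0,1)$. On $[1,2]$, pursue the constant path $Y$ as in Lemma 3 in the Appendix. The state reaches $Y$ at a time $\sigma<2$. Set $u=0$ on $[\sigma,3]$ and store the reversed path
$$
X(t)\triangleq y(\sigma+5-t),\qquad 4\le t\le5 .
$$
Thus $X(5)=Y$. By Lemmas 2 and 3, the expected energy spent so far is at most $K(1+y(0)^2)$.

Next, compute
$$
G(z)\triangleq\hat F(z)-\frac2c\min(z,Y),\qquad H(z)\triangleq\mathbf 1_{(0,1)}(z)\,e^{-2G(z)-2z/c}. \tag{7}
$$
Draw $U$ uniformly from $(0,H(Y))$ and let $O\triangleq\{z:H(z)>U\}$. This open subset of $(0,1)$ contains $Y$ and is determined by $(G,U)$.

Let $\mathbb Q$ be the $\sigma$-finite law of a free motion on $[4,5]$ with initial measure $e^{2F(z)}dz$. A scalar diffusion is symmetric with respect to its speed measure [24, §4.11], so $\mathbb Q$ is invariant under time reversal. The next result says that $X$ is a forward free motion conditioned on an event that the controller knows.

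**Proposition 1.** *Given $(G,U)$, the path $X$ has law $\mathbb Q(\,\cdot\mid X(5)\in O)$. Almost surely, $\partial O$ has Lebesgue measure zero. Moreover,*
$$
\mathbb P\big(\operatorname{dist}(Y,O^c)\le\delta\big)\le K\sqrt\delta,\qquad\delta>0. \tag{8}
$$

**Proof:** Given the past at time $\sigma$, the recorded path is a free motion from $Y$. By reversibility, $X$ has law
$$
\mathbf 1_{(0,1)}(X(5))\,e^{-2F(X(5))}\,\mathbb Q(dX),
$$
and it is independent of $\hat F$. Let $\Gamma$ be the law of $\hat F$. By the Cameron–Martin formula, the conditional law of $G$ given $X$ is
$$
\exp\big(-2[G(Y)-F(Y)]-2Y/c\big)\,\Gamma(dG).
$$
The two factors containing $F(Y)$ cancel. Thus $(X,G)$ has law $H(X(5))\,\mathbb Q(dX)\,\Gamma(dG)$, and $(X,G,U)$ has law
$$
\mathbf 1\{X(5)\in O\}\,\mathbb Q(dX)\,\Gamma(dG)\,dU,\qquad U>0 .
$$
This proves the first claim.

We have $\partial O\subseteq\{0,1\}\cup\{H=U\}$. Only countably many level sets of $H$ have positive measure, and $U$ has a density given $G$. This proves the second claim.

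Finally, for $z\in(0,1)$,
$$
|\log H(z)-\log H(Y)|\le2|\beta(z)-\beta(Y)|+K|z-Y| .
$$
For $\delta\le1$, the supremum of the right side over $|z-Y|\le\delta$ has mean at most $K\sqrt\delta$. The variable $\log(H(Y)/U)$ is standard exponential and independent of $(\beta,Y)$. It therefore fails to exceed this supremum with probability at most $K\sqrt\delta$. Adding the probability that $Y$ is within $\delta$ of $\{0,1\}$ gives (8). ∎

### 3.3 Erasing the Past

The state $y(3)$ depends on the stored data in a way that involves $f$. We now remove this dependence exactly.

Start (5) from $b\in[0,1)$, with the clock and the local time set to zero, and apply
$$
u(t)=\varphi_b\big(y(t),L_t^{y(t)}\big),\qquad\varphi_b(z,\lambda)\triangleq-\mathbf 1\{0<z<b,\ \lambda<1\}. \tag{9}
$$
By (4), the energy of this control is at most $1$. Let $\tau$ be the hitting time of $2$, and define the *success* event
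$$
\mathcal S\triangleq\Big\{\tau<T_*,\ \ \min_{0\le z\le1}L_\tau^z>1,\ \ L_\tau^z=0\text{ for all }z\le-1\Big\}.
$$
By the classical Ray–Knight theorem [23, Ch. XI], we can fix an absolute constant $T_*$ with $W_0(\mathcal S)>0$.

**Lemma 1.** *For every $f$, the measure $\mathbb P(\tau\in\cdot\,,\mathcal S)$ does not depend on $b$, and its mass is at least $1/K$.*

**Proof:** First let $f=0$. By Lemma 4 in the Appendix, $Z_a=L_\tau^{2-a}$ satisfies $Z_0=0$ and
$$
dZ_a=2\sqrt{Z_a}\,d\gamma_a+2\Big[\mathbf 1\{a\le2-b\}+\mathbf 1\{2-b<a\le2\}\min(Z_a,1)\Big]da, \tag{10}
$$
where $\gamma$ is a Brownian motion. The Yamada–Watanabe theorem [23, Ch. IX] gives pathwise uniqueness for (10). Drive the equations for all $b$ by the same $\gamma$. Their coefficients, and hence their solutions, agree until the first $a\in[1,2]$ with $Z_a\le1$. If there is no such $a$, the solutions agree forever. Since $\tau=\int L_\tau^z\,dz$, the law of $L_\tau$ restricted to $\mathcal S$ does not depend on $b$.

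Now let $f\in C_c^1$. The Girsanov density with respect to the case $f=0$ has logarithm
$$
\int_0^\tau f(y)\,dy-\int_0^\tau f(y)\,u\,dt-\frac12\int_0^\tau f(y)^2dt .
$$
By Itô's formula, the first term is $\int_b^2f\,dz-\frac12\int f'L_\tau\,dz$. By (4), on $\mathcal S$ we have $-\int_0^\tau f(y)u\,dt=\int_0^bf\,dz$. On $\mathcal S$, the density is therefore
$$
\exp\Big(\int_0^2f\,dz-\frac12\int(f'+f^2)L_\tau\,dz\Big),
$$
which is the same function of $L_\tau$ for all $b$. This proves the first claim for $f\in C^1_c$.

On $\mathcal S$ the path stays in $[-1,2]$ until $\tau$, so a general $f$ may be set to zero outside this interval. Approximate it boundedly and almost everywhere by $C_c^1$ functions. The Girsanov densities on $[0,T_*]$ converge in $L^1$, so the first claim persists. Finally, the Cauchy–Schwarz inequality with $b=0$ gives
$$
W_0(\mathcal S)^2\le\mathbb P(\mathcal S)\exp\Big(T_*\sup_{[-1,2]}f^2\Big).
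$$
∎

**Proposition 2.** *There is a control law on $[3,4]$, using only the path on that interval, under which $y(4)$ is independent of the seed and of the past at time $3$, for every $f$. Its expected energy is at most $K(1+\mathbb E\,y(3)^2)$.*

**Proof:** A *trial* lasts $1+T_*$ units of time. In the first unit, Lemma 2 forces the state to some $b\in(0,1)$. Then (9) is applied.

Let $r_j=r_1/j$, where $(1+T_*)\sum_{j\ge1}r_j^2=1$. Run consecutive trials, scaling the $j$th by $r_j$ in space and by $r_j^2$ in time. This scaling preserves energy. It replaces $f$ by $r_jf(r_j\,\cdot)$, which does not increase $M_f$. After the first success, set $u=0$.

By Lemma 1, the conditional law of the outcome and success time of a trial, given the past at its start, is deterministic. Each trial succeeds with probability at least $1/K$,  so one eventually does. The index $j$ and the time of the first success are independent of the past at time $3$. At that time the state equals $2r_j$, and afterward it moves freely. This proves the independence.

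By Lemma 2, trial $j$ started at $z$ has expected energy at most $K(1+z^2/r_j^2)$. Given the past at its start, the state at its end has second moment at most $Kr_j^2\le4Kr_{j+1}^2$. The number of trials has a geometric tail, and the energy bound follows. ∎

### 3.4 Reaching the Uniform Distribution

For $i\ge0$, let $t_i=5-2^{-i}$, and let $I_i=[t_i,t_{i+1}]$ be the $i$th *window*, of length $s_i=2^{-i-1}$. Put $\delta_i=2^{-i/4}$ and
$$
O_i\triangleq\{z:\operatorname{dist}(z,O^c)>\delta_i\},\qquad J\triangleq\min\{j:X(t_i)\in O_i\text{ for all }i\ge j\}.
$$
Since $X(5)\in O$ and $O_0$ is empty, we have $1\le J<\infty$.

Call $I_i$ *active* if $i\le J$ or $y(t_i)\notin O_i$. In an active window, pursue $X$ as in Lemma 3 until the meeting time $\sigma_i<t_{i+1}$, and then set $u=0$. In an inactive window, set $u=0$ throughout.

**Proposition 3.** *Under this law, $y(5)$ is uniform on $[0,1]$ for every $f$. The expected energy on $[4,5]$ is at most $K$, and $\mathbb P(I_i\text{ is active})\le K2^{-i/8}$.*

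**Proof:** We first bound the probability that a window is active. Let
$$
\Omega_i=\operatorname{osc}_{I_i}X+\operatorname{osc}_{I_i}w+s_i\big(1+\sup_{I_i}|X|\big).
$$
The path $X$ is a reversed free motion from a point of $(0,1)$. Gronwall's inequality and the Gaussian tails of Brownian suprema therefore give, for each $\alpha>0$,
$$
\mathbb E\exp(\alpha\Omega_i/\sqrt{s_i})\le K_\alpha . \tag{11}
$$
Also, if $y$ moves freely in $I_i$ from a point of $(0,1)$ or of $X(I_i)$, it moves by at most $K\Omega_i$.

Let $i\ge1$. If $J\ge i$, then either $\operatorname{dist}(Y,O^c)\le2\delta_{i-1}$, or $|X(t_l)-Y|>\delta_l$ for some $l\ge i-1$. By (8) and Chebyshev's inequality,
$$
\mathbb P(J\ge i)\le K2^{-i/8}. \tag{12}
$$
If $i>J$, then $y(t_i)$ is within $K\Omega_{i-1}$ of a point of $O_{i-1}$. That point is $X(t_{i-1})$ if $I_{i-1}$ is active, and $y(t_{i-1})$ otherwise. Thus $I_i$ can be active only if $K\Omega_{i-1}\ge\delta_{i-1}-\delta_i$. By (11),
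$$
\mathbb P(i>J,\ I_i\text{ is active})\le K\exp(-2^{i/4}). \tag{13}
$$
This proves the last claim. In particular, there is almost surely a last active window $I_N$, and $N\ge J$.

Next, we bound the energy. By Lemma 3, an active window costs at most
$$
\frac{d_i^2}{s_i}\exp\big(K+K\Omega_i/\sqrt{s_i}\big),\qquad d_i=|y(t_i)-X(t_i)|+\sqrt{s_i}.
$$
By Proposition 2, $y(4)$ is independent of $\Omega_0$ and has the same law as if $y(3)=0$. Hence $\mathbb E\,y(4)^2\le K$ by (3), and the expected cost of $I_0$ is at most $K$. For $1\le i\le J$, we have $d_i\le K\Omega_{i-1}+\sqrt{s_i}$. For $i>J$, we have $d_i\le1+K\sum_{l<i}\Omega_l$. Hölder's inequality and (11)–(13) now bound the expected energy by
$$
K+K\sum_{i\ge1}\Big(2^{-i/16}+2^i\exp(-2^{i/4}/2)\Big)<\infty .
$$

It remains to show that $y(5)$ and $Y$ have the same law. Call a path *safe after $t$* if it lies in $O_l$ at every time $t_l>t$. Fix a bounded Borel function $\phi$. With $O$ held fixed, and with $\tilde y$ a free motion from $z$ at time $t$, define
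$$
q_\phi(t,z)\triangleq\mathbb E\big[\phi(\tilde y(5));\ \tilde y\text{ is safe after }t\big].
$$
Let $E_i$ be the event that $i\ge J$ and $I_i$ is active. On $E_i$, write $q_\phi^i=q_\phi(\sigma_i,X(\sigma_i))$.

We have $N=i$ exactly when $E_i$ occurs and the free continuation of $y$ from $\sigma_i$ is safe after $\sigma_i$. The variables $X,O,J$ are known by time $3$. The strong Markov property of this continuation therefore gives
$$
\mathbb E[\phi(y(5));N=i]=\mathbb E[q_\phi^i;E_i],\qquad\mathbb E[\phi(Y);N=i]=\mathbb E[\phi(X(5))\,q_1^i;E_i]. \tag{14}
$$

We claim that the two right sides are equal. Condition on $G$, $U$, $y(4)$ and the increments of $w$ on $[4,5]$. By Propositions 1 and 2, the conditional law of $X$ is still $\mathbb Q(\,\cdot\mid X(5)\in O)$. Fix $1\le j\le i$, and run the rule above with $j$ in place of $J$. On each window, (5) has a unique strong solution [25]. Hence $y$ is now a nonanticipative function of $X$, and $\sigma_i$ is a stopping time of $X$, where we set $\sigma_i=t_i$ if $I_i$ is inactive. The event
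$$
\mathcal B\triangleq\big\{X(t_{j-1})\notin O_{j-1},\ \ X(t_l)\in O_l\text{ for }j\le l\le i,\ \ I_i\text{ is active}\big\}
$$
is determined by $X$ up to time $t_i$, and
$$
E_i\cap\{J=j\}=\mathcal B\cap\{X\text{ is safe after }\sigma_i\}.
$$
A safe path ends in the closure of $O$, and $\mathbb Q(X(5)\in\partial O)=\int_{\partial O}e^{2F}=0$. On this event, conditioning on $X(5)\in O$ therefore only multiplies $\mathbb Q$ by a constant. By the strong Markov property under $\mathbb Q$,
$$
\int_{E_i\cap\{J=j\}}q_\phi^i\,d\mathbb Q=\int_{\mathcal B}q_\phi^i\,q_1^i\,d\mathbb Q=\int_{E_i\cap\{J=j\}}\phi(X(5))\,q_1^i\,d\mathbb Q .
$$
Summing over $j$ and removing the conditioning proves the claim. Summing (14) over $i$ then gives $\mathbb E\phi(y(5))=\mathbb E\phi(Y)$. ∎

### 3.5 The Remaining Coordinates

**Proposition 4.** *There are an absolute constant $\bar v$ and a control law for (2), with $k=1$ and $T=5$, such that for every $f$,*
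$$
x(5)\sim\mu_*\triangleq\operatorname{Unif}[0,1]\otimes\mathcal N(0,\bar vI_{n-1}).
$$
*The expected energy is at most $K(1+|x(0)|^2)$.*

**Proof:** Steer $y=x_1$ as above. By (3) and the preceding bounds, this costs at most $K(1+y(0)^2)$. By uniqueness in law, we may construct $y$ first and take $w_2,\dots,w_n$ independent of $y$ and of the seed.

Fix $j\ge2$ and set $u_j=0$ on $[0,4]$. Replacing $dy-u\,dt$ by $dx_j$ in (6) gives $\hat f_j(g)=\int gf_j\,dz+\eta_j(g)$. Given the whole path $y$, the error $\eta_j$ is a white noise of variance $1/c$, independent of the increments of $w_j$ after time $1$. In particular, $\hat f_j$ can be applied to functions $g$ that depend on $y$, by expanding them in an orthonormal basis.

Let $\ell_i=L_{t_{i+1}}-L_{t_i}$. Call $I_i$ *regular* if $y(I_i)\subseteq[-1,2]$ and $\|\ell_i\|_2\le s_i^{2/3}$. Let $\mathcal R$ be the set of regular indices, and define
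$$
\Delta_i=\int_{I_i}(dx_j-u_j\,dt),\qquad e_i=\begin{cases}\hat f_j(\ell_i),&i\in\mathcal R,\\ \Delta_i,&i\notin\mathcal R.\end{cases}
$$
For $i\in\mathcal R$ the unknown drift cancels:
$$
\Delta_i-e_i=w_j(t_{i+1})-w_j(t_i)-\eta_j(\ell_i).
$$
Given $y$, the sum $\sum_{l\le i}(\Delta_l-e_l)$ is thus centered Gaussian with variance
$$
v_i=\sum_{l\le i,\ l\in\mathcal R}s_l+\frac1c\Big\|\sum_{l\le i,\ l\in\mathcal R}\ell_l\Big\|_2^2 .
$$
Put $v_{-1}=0$ and $\bar v=2+c^{-1}\big(\sum_is_i^{2/3}\big)^2$. Then $v_i\le\bar v-1$ and $|v_i-v_{i-1}|\le Ks_i^{2/3}$.

Draw an independent standard normal $\zeta_j$, and take $u_j$ constant on each window, with
$$
\int_{I_0}u_j\,dt=-x_j(4)+\sqrt{\bar v}\,\zeta_j,\qquad\int_{I_{i+1}}u_j\,dt=-e_i+\big(\sqrt{\bar v-v_i}-\sqrt{\bar v-v_{i-1}}\big)\zeta_j .
$$
This law is causal, and it gives
$$
x_j(5)=\sum_{i\ge0}(\Delta_i-e_i)+\sqrt{\bar v-v_\infty}\,\zeta_j .
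$$
Given $y$, the variables $x_2(5),\dots,x_n(5)$ are therefore independent with law $\mathcal N(0,\bar v)$.

To bound the energy, note that
$$
\mathbb E[e_i^2\mid y]\le Ks_i^2\big(1+\sup_t y(t)^2\big)+Ks_i^{4/3}+s_i\mathbf 1\{i\notin\mathcal R\}.
$$
Since $I_{i+1}$ has length $s_i/2$, it suffices to show that $\sum_i\mathbb P(i\notin\mathcal R)\le K$. For Brownian motion started in $(0,1)$ at time $t_i$, scaling gives $\mathbb E\|\ell_i\|_2^2=Ks_i^{3/2}$. The window is then irregular with probability at most $Ks_i^{1/6}$. In an inactive window, $y$ is a free motion from a point of $(0,1)$, and regularity involves only the drift on $[-1,2]$. Girsanov's theorem, the Cauchy–Schwarz inequality and Proposition 3 give
$$
\mathbb P(i\notin\mathcal R)\le Ks_i^{1/12}+K2^{-i/8},
$$
which is summable. ∎

### 3.6 General Targets and Horizons

**Proof of Theorem 1:** We first write $\mu$ as a mixture of small copies of $\mu_*$. Draw $m\sim\nu$, and let $\rho$ be the norm of an independent $\mathcal N(0,\varepsilon I_3)$ vector. A coordinate of a uniform point on a sphere in $\mathbb R^3$ is uniform, so a uniform point of $[-\rho,\rho]$ has law $\mathcal N(0,\varepsilon)$. Let
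$$
r_0=\min\Big\{(1+|m|+\rho)^{-1},\ \sqrt{T/10},\ \sqrt{\varepsilon/\bar v}\Big\}.
$$
Cut $[m_1-\rho,m_1+\rho]$ into $\lceil2\rho/r_0\rceil$ equal intervals, and choose one of them, $[a_1,a_1+r]$, uniformly. Then $\min(2\rho,r_0/2)\le r\le r_0$. For $j\ge2$, draw $a_j\sim\mathcal N(m_j,\varepsilon-r^2\bar v)$ independently. If $\zeta\sim\mu_*$ is independent of $(a,r)$, then
$$
a+r\zeta\sim\mu,\qquad r(1+|a_1|)\le1,\qquad\mathbb E\big[|a|^2+\log(1/r)\big]<\infty .
$$

Condition on $(a,r,x(0))$, and let $R=1+|x(0)|^2+|a|^2$. Until time $t_*=T-5r^2$, apply $u=(a-x)/(T-t)$. Then
$$
-u(t)=\frac{x(0)-a}T+\int_0^t\frac{f(x_1(s))\,ds+dw(s)}{T-s}.
$$
Multiplying by $T-t$ and using Gronwall's inequality gives $\mathbb E|x(t)|^2\le KR$. Consequently,
$$
\mathbb E|u(t)|^2\le KR\Big(1+\log^2\frac T{T-t}\Big)+\frac K{T-t}.
$$
The expected energy up to $t_*$ is thus at most $K(R+\log(1/r))$, and $\mathbb E|x(t_*)-a|^2\le KRr^2$.

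On $[t_*,T]$, apply Proposition 4 to the state $\tilde x(t)=(x(t_*+r^2t)-a)/r$ with control $\tilde u(t)=r\,u(t_*+r^2t)$. The energy is unchanged by this scaling. The new drift $\tilde f(z)=rf(a_1+rz)$ satisfies $M_{\tilde f}\le M_f$. Hence $\tilde x(5)\sim\mu_*$, at an expected cost of at most $KR$. Averaging over $(a,r,x(0))$ completes the proof. ∎

## 4. Higher-Rank Case

In this section, $B(t)$ is arbitrary, and constants may depend on the control law. We write $\mathbb E_f$ for expectation in the closed loop with drift $f$. If the closed loop has a solution for $f=0$, then by Girsanov's theorem it has one for every bounded $f$.

**Theorem 2.** *Let $\operatorname{rank}C\ge2$. Consider any control law whose closed loop has a solution of finite expected energy when $f=0$. There are $h\in C_c^\infty(\mathbb R^q;\mathbb R^n)$ and a bounded Borel function $\phi$ such that*
$$
\frac d{d\alpha}\,\mathbb E_{\alpha h}\,\phi(x(T))\Big|_{\alpha=0}\ne0 .
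$$
*In particular, no distribution is universally reachable.*

**Proof:** Work in the normal form (2), under the law $\mathbb P$ for $f=0$, and write $x'=(x_1,\dots,x_k)$. Suppose that all these derivatives vanish. Differentiating the Girsanov density gives
$$
\mathbb E\Big[\phi(x(T))\int_0^Th(x'(t))^{\mathsf T}dw\Big]=0 \tag{15}
$$
for all bounded Borel $\phi$ and all $h\in C_c^\infty(\mathbb R^k;\mathbb R^n)$.

We first rewrite (15) by conditioning on the terminal state. Let $W$ be the law under which $(\xi,x(0))$ is unchanged and $x-x(0)$ is an independent Brownian motion. The relative entropy satisfies [14]
$$
\operatorname{KL}(\mathbb P\|W)\le\frac12\mathbb E\int_0^T|u|^2dt<\infty .
$$
Add $x(T)$ to the filtration at time zero. Under $W$, the process $x$ is then a Brownian bridge, with drift $(x(T)-x(t))/(T-t)$. A change of measure of finite relative entropy adds an adapted drift $b$ with $\mathbb E\int|b|^2dt\le2\operatorname{KL}(\mathbb P\|W)$ [3, 26]. Hence, under $\mathbb P$,
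$$
dw=d\tilde w+\Big[\frac{x(T)-x(t)}{T-t}+b-u\Big]dt,
$$
where $\tilde w$ is a Brownian motion in the enlarged filtration. The bracket is integrable on the product of the sample space and $[0,T]$, since $\mathbb E|x(T)-x(t)|\le K\sqrt{T-t}$. The integral against $\tilde w$ contributes nothing to (15). By a monotone class argument,
$$
\mathbb E\int_0^T\kappa\big(x(T),x'(t)\big)^{\mathsf T}\Big[\frac{x(T)-x(t)}{T-t}+b-u\Big]dt=0 \tag{16}
$$
for every bounded Borel $\kappa$ with values in $\mathbb R^n$.

Let $z(s)\in\mathbb R^2$ consist of the first two coordinates of $x(T)-x(T-s)$. For small $\epsilon>0$, let $\chi(z)=\mathbf 1\{\epsilon<|z|<1/e\}$ and $\Lambda=\log\log(1/\epsilon)$. Since $k\ge2$, we may take the first two components of $\kappa$ to be
$$
\frac{\chi(z)\,z}{|z|^2\log(1/|z|)},\qquad z=z(T-t),
$$
and the others to be zero. Then (16) and the Cauchy–Schwarz inequality give
$$
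\mathbb E S\le K\sqrt{\mathbb EV},\qquad S\triangleq\int_0^T\frac{\chi(z(s))\,ds}{s\log(1/|z(s)|)},\qquad V\triangleq\int_0^T\frac{\chi(z(s))\,ds}{|z(s)|^2\log^2|z(s)|}, \tag{17}
$$
where $K$ does not depend on $\epsilon$. We now bound $\mathbb ES$ from below and $\mathbb EV$ from above.

Finite expected energy implies $\mathbb E|\int_{T-s}^Tu\,dt|^2=o(s)$ as $s\to0$. Therefore $z(s)/\sqrt s$ converges in law to $\mathcal N(0,I_2)$. Choose $s_0<\min\{T,(2e)^{-2}\}$ such that $\mathbb P(\sqrt s<|z(s)|<2\sqrt s)\ge1/4$ for $s\le s_0$. Then
$$
\mathbb ES\ge\int_{\epsilon^2}^{s_0}\frac{ds}{2s\log(1/s)}\ge\frac\Lambda2-K. \tag{18}
$$

Under $W$, the process $z$ is a planar Brownian motion from the origin. Choose a smooth function $\psi_0\ge1/2$ on $\mathbb R^2\setminus\{0\}$ that equals $\sqrt{\log(1/|z|)}$ for $|z|\le1/e$, is at most $1$ elsewhere, and is constant for $|z|\ge1$. For $0<|z|<1/e$, direct differentiation gives
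$$
\frac12\Delta\psi_0=-\frac{\psi_0}{8|z|^2\log^2|z|}.
$$
Let $\psi=\min\{\psi_0,\sqrt{\log(1/\epsilon)}\}$, which is constant near the origin. Let $V_s$ be the integral defining $V$, stopped at $s$. By the Itô–Tanaka formula, $\psi(z(s))\exp(V_s/8-Ks)$ is a $W$-supermartingale for some $K$ independent of $\epsilon$. Thus $\mathbb E_We^{V/8}\le K\sqrt{\log(1/\epsilon)}$, and the entropy inequality yields
$$
\frac18\mathbb EV\le\operatorname{KL}(\mathbb P\|W)+\log\mathbb E_We^{V/8}\le\frac\Lambda2+K. \tag{19}
$$

Combining (17)–(19) gives $\Lambda\le K(1+\sqrt\Lambda)$, which fails as $\epsilon\to0$. ∎

Theorems 1 and 2 answer Problems 1 and 2 for fully actuated systems.

**Theorem 3.** *Let $\operatorname{rank}B(t)=n$ for all $t$. The following statements about system (1) are equivalent.*

*i) Every $\mathcal N(m,\Sigma)$ with $\Sigma\succ0$ is universally reachable.*

*ii) Some distribution is universally reachable.*

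*iii) $\operatorname{rank}C\le1$.*

**Proof:** Clearly, i) implies ii). Theorem 2 shows that ii) implies iii), and Theorem 1 shows that iii) implies i). ∎

**Remark 1.** The rank condition comes from requiring both exactness and finite energy. For any $C$, the feedback $u=(a-x)/(T-t)$ with $a\sim\mu$ steers (2) to $\mu$, but its energy is infinite. If $\mu$ has a finite second moment, switching this feedback off at time $T-\delta$ gives an approximate solution with expected energy $O(\log(1/\delta))$.

**Remark 2.** Time invariance of $f$ is needed even when $n=1$. Under a law of finite expected energy for $f=0$, perturb (5) by the drift $\alpha\mathbf 1_{[T-s,T]}(t)$. The derivative of the terminal mean at $\alpha=0$ is
$$
\mathbb E\big[y(T)(w(T)-w(T-s))\big]=s+o(s).
$$
Hence not even the mean can be assigned for all bounded time-varying drifts.

## 5. Example

Consider two unit masses in frictional contact, with velocities $x_1,x_2$ and one actuator each:
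$$
dx_1=[u_1-g(x_1-x_2)]\,dt+dw_1,\qquad dx_2=[u_2+g(x_1-x_2)]\,dt+dw_2 .
$$
Let $x(0)=0$, and let the target be $\mathcal N(0,TI_2)$. For $g=0$, the minimum-energy control is $u=0$. Under viscous friction $g(z)=\alpha z$ with $\alpha>0$, the same control gives $x_1(T)-x_2(T)$ the variance $(1-e^{-4\alpha T})/(2\alpha)$ instead of $2T$.

Here $C=[1\ \ {-1}]$. By Theorem 1, one law reaches the target exactly for every friction characteristic $g$ of linear growth, including discontinuous Coulomb friction. If the two unknown forces may instead be arbitrary functions of both velocities, Theorem 2 shows that no such law exists, even when these forces are known to be smooth and uniformly small.

## 6. Concluding Remarks

For a fully actuated system with nondegenerate additive noise, an unknown time-invariant drift $f(Cx)$ of linear growth can be removed exactly from the terminal distribution, with finite expected energy, if and only if $\operatorname{rank}C\le1$.

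Three questions remain open. The law in Theorem 1 establishes reachability but is not optimized, and its least possible energy is unknown. The rank-one case is not settled for underactuated systems. Finally, Theorem 2 concerns the whole distribution, and it does not decide whether the mean and covariance alone can be assigned when $\operatorname{rank}C\ge2$.

## Appendix

All three lemmas concern the scalar system (5).

**Lemma 2.** *There is an absolute constant $c>0$ with the following property. For each of the events*
$$
\{0<y(1)<1\}\qquad\text{and}\qquad\Big\{\min_{-1\le z\le2}L_1^z\ge c\Big\},
$$
*there is a control law on $[0,1]$, not using the seed, under which the event holds almost surely for every $f$ and every $y(0)$. Its expected energy is at most $K(1+y(0)^2)$.*

**Proof:** Let $\mathcal A$ be the intersection of the event with $\{\sup_t|y(t)|\le|y(0)|+4\}$. We claim that $W_z(\mathcal A)\ge e^{-K(1+z^2)}$.

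By the Cameron–Martin formula, a bound of this form holds for the probability of staying in the open tube of radius $1/2$ around a straight path from $z$ to a fixed point. For the first event, use the path that reaches $1/2$ at time $1$. For the second, use the path that reaches $-2$ at time $1/2$. From there, with probability bounded below, Brownian motion stays in $[-4,4]$, reaches $-3/2$ before time $3/4$, and passes from $-3/2$ to $3$ in less than $1/4$ unit of time. By the Ray–Knight theorem, the local time of this passage is continuous and strictly positive on $[-1,2]$. The claim follows for small $c$.

Write the martingale $h_t=W_z(\mathcal A\mid y(s),\,s\le t)$ as $h_0+\int_0^t\theta\,dy$, with $\theta$ jointly measurable in the initial state [27]. Set $u=\theta/h$ where $h>0$, and $u=0$ elsewhere. For $f=0$, the measure $W_z(\,\cdot\mid\mathcal A)$ is a solution of the closed loop [3, 14]. On $\mathcal A$, we have $|f(y)|\le M\triangleq M_f(|z|+5)$. Girsanov's theorem therefore gives a solution with an equivalent law for every $f$, and $\mathcal A$ still holds almost surely.

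For this solution,
$$
0\ge\log h_t=\log W_z(\mathcal A)+\int_0^tu\,dw+\int_0^t\Big(uf(y)+\frac{u^2}2\Big)ds .
$$
Since $uf+u^2/2\ge u^2/4-M^2$, localizing and taking expectations gives
$$
\mathbb E\int_0^1u^2dt\le4M^2-4\log W_z(\mathcal A).
$$
∎

**Lemma 3.** *Let $I=[t_0,t_0+s]$ with $s\le1$, and let $X$ be a continuous path on $I$ that is known at time $t_0$. Put*
$$
d=|y(t_0)-X(t_0)|+\sqrt s,\qquad\Omega=\operatorname{osc}_IX+\operatorname{osc}_Iw+s\big(1+\sup_I|X|\big).
$$
*To pursue $X$, apply*
$$
u(t)=\operatorname{sgn}\big(X(t_0)-y(t_0)\big)\,\frac d{t_0+s-t}
$$
*until the first time $\sigma$ at which $y=X$. Then $\sigma<t_0+s$, and the energy spent is at most $(d^2/s)\exp(K+K\Omega/\sqrt s)$.*

**Proof:** Before $\sigma$, the sign of $y-X$ is constant. Integrating (5) gives
$$
|y(t)-X(t)|+d\log\frac s{t_0+s-t}\le d+K\Omega+M_f\int_{t_0}^t|y-X|\,dt' .
$$
By Gronwall's inequality, the right side is at most $K(d+\Omega)$. Since $d\ge\sqrt s$, the logarithm is at most $K+K\Omega/\sqrt s$ for all $t<\sigma$. Hence $\sigma<t_0+s$. The energy is at most $d^2/(t_0+s-\sigma)$, which gives the stated bound. ∎

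The last lemma is a Ray–Knight theorem of the kind proved in [16, 17]. We include a proof for the present initial condition and drift, following [23, §XI.2].

**Lemma 4.** *Let $f=0$ and $y(0)=b\in[0,1)$, and apply (9). Then $\tau<\infty$ almost surely, and $Z_a=L_\tau^{2-a}$, $a\ge0$, is a weak solution of (10).*

**Proof:** Work first under $W_b$. For bounded Borel $g$, define
$$
M_a^g\triangleq\int_0^\tau g\big(y(t),L_t^{y(t)}\big)\,\mathbf 1\{y(t)>2-a\}\,dy(t).
$$
Let $\mathcal H_a$ be generated by the path up to $\tau$, with the time spent below $2-a$ deleted. These $\sigma$-fields increase with $a$, and $Z_a$ and $M_a^g$ are $\mathcal H_a$-measurable.

By Tanaka's formula and Skorokhod's lemma, the shortened path is a function of the Brownian motion obtained by time-changing $\int\mathbf 1\{y>2-a\}\,dy$. Every element of $L^2(\mathcal H_a)$ is therefore a constant plus a stochastic integral whose integrand vanishes on $\{y\le2-a\}$.

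For $a'>a$, the increment $M^g_{a'}-M^g_a$ is a stochastic integral whose integrand vanishes on $\{y>2-a\}$. By Itô's formula, so is the product of two such increments minus their covariation. Both are thus orthogonal to $L^2(\mathcal H_a)$. By (4), the processes $M^g$ are martingales in $a$, with
$$
\langle M^g,M^{g'}\rangle_a=\int_{2-a}^2\int_0^{L_\tau^z}g(z,\lambda)\,g'(z,\lambda)\,d\lambda\,dz .
$$
The moments of $L_\tau^z$ are locally bounded in $z$. The Burkholder–Davis–Gundy inequality and Kolmogorov's criterion therefore give continuous versions.

By Girsanov's theorem in time, the controlled law up to $\tau$ has density
$$
\exp\Big(M_2^{\varphi_b}-\frac12\langle M^{\varphi_b}\rangle_2\Big)
$$
with respect to $W_b$. Since $\langle M^{\varphi_b}\rangle_2\le1$, this density has mean one, so $\tau$ remains finite. The same density is the terminal value of an exponential martingale in $a$. By Girsanov's theorem in $a$, the process
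$$
\tilde M_a\triangleq M_a^1-\langle M^1,M^{\varphi_b}\rangle_a=M_a^1+\int_0^a\mathbf 1\{2-b<a'\le2\}\min(Z_{a'},1)\,da'
$$
is a continuous local martingale under the controlled law, with quadratic variation $\int_0^aZ_{a'}\,da'$. Finally, Tanaka's formula gives $Z_a=2\min(a,2-b)-2M_a^1$. Writing $d\tilde M=-\sqrt Z\,d\gamma$ yields (10). ∎
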